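# AN INTEGRAL TEST FOR THE SECOND ORDER APPROXIMATION OF CONVEX CONSTRAINTS IN FINITE DIMENSIONAL SPACES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The second order conditions of Ben-Tal and Zowe use parabolas \(x+td+t^2z\) which satisfy a constraint for all small \(t>0\). We ask how close the ray \(x+td\) is to the feasible set for almost every linear perturbation of a finite dimensional problem with \(C^2\) data and an arbitrary closed convex constraint set. We consider Kuhn–Tucker points, and the directions of feasible sequences along which the objective grows at most quadratically. For nonincreasing \(\omega\ge1\), the distance is \(o(t^2\omega(t))\) for all such problems if and only if \(\int_0^1 dt/(t\omega(t))<\infty\). Thus \(t^2|\log t|^{1+\varepsilon}\) is always a valid order, and \(t^2|\log t|\) is not. The same test governs, almost everywhere, a lower Taylor estimate for convex functions and the linearization of the metric projection. For descent curves, examples in three variables show that no prescribed order of the remainder can replace \(o(t)\).

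Key words and phrases:
- Second order feasible directions
- Generic optimality conditions
- Metric projection
- Alexandrov's theorem

## Table of contents

1. Introduction
2. The general results
3. A mean value estimate for convex functions
4. The proof of the estimates and some of their consequences
5. A family of convex functions
6. Two examples
7. Summary of the results
8. References

## 1. Introduction

This paper is concerned with the family of problems

\[
\text{minimize } f_c(x):=f(x)-\langle c,x\rangle\quad\text{subject to } g(x)+b\in K. \tag{$P_{b,c}$}
\]

Here \(f:\mathbb R^n\to\mathbb R\) and \(g:\mathbb R^n\to\mathbb R^m\) are of class \(C^2\), the set \(K\subset\mathbb R^m\) is nonempty, closed and convex, and \((b,c)\in\mathbb R^m\times\mathbb R^n\) is a parameter. The feasible set is denoted by \(F_b\). Equality constraints are included, since \(K\) may have a factor \(\{0\}\).

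For an inequality constraint, BEN-TAL–ZOWE [3] introduce the set \(Q_g(x,d)\) of second order feasible directions. If \(z\) belongs to it, then \(x+td+t^2z\) is feasible for all small \(t>0\), and so

\[
\operatorname{dist}(x+td,F_b)=O(t^2). \tag{1.1}
\]

Their main theorem requires \(Q_g(x,d)\ne\emptyset\). This fails, for instance, for the constraint \(x_2\ge|x_1|^{3/2}\) at the origin. That failure is harmless: it occurs only for exceptional parameters, and the boundary bends so sharply that the tangent direction cannot spoil optimality. We therefore discard a null set of parameters and keep only the directions which can affect optimality. Does (1.1) then hold? If not, what is the correct order?

Second order tangent sets are treated in the books by BONNANS–SHAPIRO [5] and ROCKAFELLAR–WETS [15]. Conditions which assume the existence of parabolic arcs are developed by MOHAMMADI–MORDUKHOVICH–SARABI [13]. For conditions which allow empty second order sets see GFRERER–YE–ZHOU [11].

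For semialgebraic data, generic problems have smooth active manifolds, along which (1.1) holds; see BOLTE–DANIILIDIS–LEWIS [4] and DRUSVYATSKIY–IOFFE–LEWIS [7]. For arbitrary convex functions, generic nondegeneracy is proved by DRUSVYATSKIY–LEWIS [8].

Alexandrov's theorem gives quadratic contact at almost every boundary point of a convex body. The singular points are studied to second order by ALBERTI [1] and MENNE–SANTILLI [12]. These results do not settle our question, because almost all perturbations may lead to smooth boundary points in a set of surface measure zero. For general \(K\) we know of no earlier bound better than \(o(t)\).

In this paper we determine all monotone corrections of (1.1) which are valid in this generality. In particular, (1.1) itself is not valid. We also show that enlarging the class of parabolas by a remainder of any prescribed order \(o(t)\) does not suffice to produce descent curves.

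## 2. The general results

We first fix the notions appearing in the theorems. A point \(x\in F_b\) is a *Kuhn–Tucker point* if

\[
\nabla f_c(x)+g'(x)^Tv=0
\]

for some \(v\) in the normal cone to \(K\) at \(g(x)+b\). A direction \(d\) is *critical* if \(g'(x)d\) is tangent to \(K\) at \(g(x)+b\) and \(f_c'(x)d\le0\). We call \(d\) *essential* if there are \(t_k\downarrow0\) and \(x_k\in F_b\) with

\[
x_k=x+t_kd+o(t_k),\qquad f_c(x_k)\le f_c(x)+O(t_k^2). \tag{2.1}
\]

Essential directions are critical. If feasible points \(x_k\ne x\) converge to \(x\) and \(f_c(x_k)\le f_c(x)\), then every limit of \((x_k-x)/|x_k-x|\) is essential. So only essential directions can prevent \(x\) from being a strict local minimizer.

Let \(\varphi:\mathbb R^m\to\mathbb R\) be convex. By Alexandrov's theorem [9, Chapter 6], almost every \(p\) admits a symmetric positive semidefinite matrix \(A(p)\) with

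\[
\psi_p(u):=\varphi(p+u)-\varphi(p)-\langle\nabla\varphi(p),u\rangle=\tfrac12\langle A(p)u,u\rangle+o(|u|^2).
\]

We call such \(p\) an *Alexandrov point*. If \(A(p)\) is singular, the expansion does not bound \(\psi_p\) from below by a multiple of its quadratic term. To measure the defect we put

\[
M(p,h):=\max\{\langle A(p)u,u\rangle:\ |u|\le1,\ \psi_p(u)\le h\}.
\]

Next, let \(\Pi\) be the metric projection onto \(K\). It is Lipschitz, hence differentiable almost everywhere. At a point of differentiability we put

\[
\Delta(p,t):=\max_{|u|\le t}\operatorname{dist}\bigl(\Pi(p)+\Pi'(p)u,\,K\bigr).
\]

Differentiability alone gives \(\Delta(p,t)=o(t)\).

Finally, a *gauge* is a nonincreasing function \(\omega:(0,1]\to[1,\infty)\). The closed unit ball is denoted by \(\mathbb B\), and \(C_m\) stands for constants depending only on \(m\).

**Theorem 2.1** For a gauge \(\omega\) the following statements are equivalent. All finite dimensions are allowed, and \(t\downarrow0\).

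(i) \(\displaystyle\int_0^1\frac{dt}{t\,\omega(t)}<\infty\).

(ii) For every finite convex \(\varphi\) and almost every \(p\), \(\;M(p,t^2)=o(t^2\omega(t))\).

(iii) For every nonempty closed convex \(K\) and almost every \(p\), \(\;\Delta(p,t)=o(t^2\omega(t))\).

(iv) For all \(f,g,K\) as in Section 1 and almost every \((b,c)\), every essential direction \(d\) at every Kuhn–Tucker point \(x\) of \((P_{b,c})\) satisfies
\[
\operatorname{dist}(x+td,F_b)=o(t^2\omega(t)).
\]

The equivalence persists if \(o\) is replaced by \(O\) in any of (ii)–(iv).

For a single step size there is an estimate which is uniform in \(K\).

**Theorem 2.2** For every nonempty closed convex \(K\subset\mathbb R^m\), every ball \(\Omega\) and all \(t,\lambda>0\),
\[
\operatorname{vol}\{p\in\Omega:\Delta(p,t)>\lambda t^2\}\le\frac{C_m}{\lambda}\operatorname{vol}(\Omega+2\mathbb B).
\]

The negative results need only the data

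\[
n=m=3,\qquad f(x)=x_3-3x_1^2,\qquad g(x)=x,\qquad K=\operatorname{epi}H. \tag{2.2}
\]

**Theorem 2.3** Let one of the following be given:

(A) a gauge \(\omega\) for which the integral in (i) diverges;

(B) a positive nondecreasing function \(e\) on \((0,\infty)\) with \(e(t)\to0\) as \(t\downarrow0\).

Then there is a convex \(C^1\) function \(H:\mathbb R^2\to\mathbb R\) with the following properties. For every \(b\) and almost every \(c\) with \(|c_3|<1\), the problem with data (2.2) has exactly one Kuhn–Tucker point \(x\). A feasible \(C^1\) curve leaves \(x\) with nonzero velocity, and \(f_c\) strictly decreases along it. Nevertheless, in case (A),

\[
\limsup_{t\downarrow0}\frac{\operatorname{dist}(x+td,F_b)}{t^2\omega(t)}=\infty\quad\text{for every critical } d\ne0. \tag{2.3}
\]

In case (B), every feasible curve \(x(t)=x+td+O(t\,e(t))\) with \(d\ne0\) satisfies

\[
\limsup_{t\downarrow0}\frac{f_c(x(t))-f_c(x)}{t^2}=\infty. \tag{2.4}
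\]

The estimates are proved in Section 4, using an inequality derived in Section 3. Theorem 2.3 and the necessity of (i) are proved in Section 6.

## 3. A mean value estimate for convex functions

In this section \(\varphi:\mathbb R^m\to\mathbb R\) is convex and \(h>0\) is fixed. Put

\[
S(q):=\{u\in\mathbb B:\ \varphi(q+u)+\varphi(q-u)-2\varphi(q)\le h\}.
\]

This is a compact, convex, symmetric neighborhood of the origin. It does not change when an affine function is added to \(\varphi\).

These sets are a variant of Macbeath regions. The next lemma and the packing argument after it are adapted from EWALD–LARMAN–ROGERS [10] and BÁRÁNY–LARMAN [2]. Hessians are integrated over affinely normalized sections in DE PHILIPPIS–FIGALLI [6], under bounds on their determinant. No such bounds are assumed here.

**Lemma 3.1** If \(q'-q\in\frac18S(q)\), then \(\frac14S(q)\subset S(q')\subset4S(q)\).

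**Proof:** Suppose at first only that \(q'-q\in\frac12S(q)\). After subtracting an affine function we have \(\varphi\ge0=\varphi(q)\), and then \(\varphi\le h\) on \(q+S(q)\).

For \(s\in S(q)\) the points \(q'\pm s/2\) lie in \(q+S(q)\). So the second difference at \(q'\) with step \(s/2\) is at most \(2h\). By convexity it is at most \(h\) for the step \(s/4\). This gives \(\frac14S(q)\subset S(q')\).

If \(q'-q\in\frac18S(q)\), it follows that \(q-q'\in\frac12S(q')\), and we may interchange \(q\) and \(q'\). qed

**Proposition 3.2** For every ball \(\Omega\),
\[
\int_\Omega M(p,h)\,dp\le C_m\,h\operatorname{vol}(\Omega+2\mathbb B). \tag{3.1}
\]

**Proof:** The integrand is measurable, since it equals the supremum over rational \(u\) with \(|u|<1\) and \(\psi_p(u)<h\).

*Step 1.* As \(\varphi\) is locally Lipschitz, the sets \(S(q)\), \(q\in\Omega+\mathbb B\), contain a common ball. Hence there is a maximal finite family of points \(q_i\in\Omega+\mathbb B\) for which the sets \(q_i+\frac1{136}S_i\), with \(S_i:=S(q_i)\), are disjoint. It satisfies

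\[
\sum_i\operatorname{vol}S_i\le136^m\operatorname{vol}(\Omega+2\mathbb B). \tag{3.2}
\]

Let \(q\in\Omega+\mathbb B\). By maximality, \(q+\frac1{136}S(q)\) meets some \(q_i+\frac1{136}S_i\). Applying Lemma 3.1 twice at a common point gives \(S(q)\subset16S_i\). Since \(17/136=1/8\), we obtain, using the lemma once more,

\[
q-q_i\in\tfrac18S_i,\qquad \tfrac14S_i\subset S(q)\subset4S_i. \tag{3.3}
\]

*Step 2.* Fix \(y_i\in\partial\varphi(q_i)\). Let \(E_i\) be the set of Alexandrov points \(p\in q_i+5S_i\) such that

\[
|\langle\nabla\varphi(p)-y_i,s\rangle|\le16h\quad\text{for all } s\in S_i. \tag{3.4}
\]

Let \(p\in\Omega\) be an Alexandrov point, \(|u|\le1\) and \(\psi_p(u)\le h\). We claim that \(p\in E_i\) and \(u\in8S_i\) for some \(i\).

Put \(\chi:=\psi_p(\cdot-p)\ge0\) and \(q:=p+u/2\), and choose \(i\) as in (3.3). From \(\chi(p)=0\) and \(\chi(p+u)\le h\) we get \(\chi(q)\le h/2\) and \(u/2\in S(q)\). Therefore \(u\in8S_i\) and \(p\in q_i+5S_i\).

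Moreover, \(\chi\le h+2\chi(q)\le2h\) on \(q+S(q)\), and by (3.3) this set contains \(q_i+\frac18S_i\). As \(y_i-\nabla\varphi(p)\) is a subgradient of \(\chi\) at \(q_i\),

\[
\langle y_i-\nabla\varphi(p),s/8\rangle\le\chi(q_i+s/8)-\chi(q_i)\le2h\quad\text{for } s\in S_i.
\]

By the symmetry of \(S_i\), this proves the claim.

*Step 3.* By John's ellipsoid theorem there are linear maps \(L_i\) with \(L_i\mathbb B\subset S_i\subset\sqrt m\,L_i\mathbb B\). Step 2 gives, almost everywhere in \(\Omega\),

\[
M(p,h)\le64m\sum_i\mathbf 1_{E_i}(p)\operatorname{tr}\bigl(L_i^TA(p)L_i\bigr). \tag{3.5}
\]

For \(E_i\ne\emptyset\), let \(\varphi_i\le\varphi\) be the supremum of the affine functions tangent to \(\varphi\) at points of \(E_i\). Then \(\varphi_i=\varphi\) on \(E_i\). The Hessians of \(\varphi_i\) and \(\varphi\) agree at every density point of \(E_i\) where both exist, hence almost everywhere on \(E_i\).

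By (3.4), the convex function

\[
\Phi_i(\xi):=\varphi_i(q_i+L_i\xi)-\langle y_i,L_i\xi\rangle
\]

has Lipschitz constant at most \(16h\) on all of \(\mathbb R^m\). Fix a smooth \(\zeta\ge0\) with compact support which equals \(1\) on \(5\sqrt m\,\mathbb B\). The pointwise Hessian of \(\Phi_i\) is the absolutely continuous part of its distributional Hessian, and the latter is a positive semidefinite measure [9, Chapter 6]. Thus

\[
\int_{5\sqrt m\,\mathbb B}\operatorname{tr}\Phi_i''\,d\xi\le-\int\langle\nabla\zeta,\nabla\Phi_i\rangle\,d\xi\le C_mh.
\]

Changing variables, we find

\[
\int_{E_i}\operatorname{tr}\bigl(L_i^TA(p)L_i\bigr)\,dp\le C_mh\,|\det L_i|\le C_mh\operatorname{vol}S_i.
\]

Now (3.5) and (3.2) give (3.1). qed

## 4. The proof of the estimates and some of their consequences

We apply Section 3 to

\[
\varphi(p):=\max_{y\in K}\bigl(\langle p,y\rangle-\tfrac12|y|^2\bigr),\qquad \nabla\varphi=\Pi.
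\]

Let \(\Pi\) be differentiable at \(p\), and write \(y=\Pi(p)\), \(v=p-y\) and \(A=\Pi'(p)\). Then \(A\) is symmetric, \(0\le A\le I\), and \(v\) is normal to \(K\) at \(y\). Expanding the square shows that

\[
\psi_p(u)=\max_{y'\in K}\bigl(\langle u+v,y'-y\rangle-\tfrac12|y'-y|^2\bigr). \tag{4.1}
\]

**Lemma 4.1** If \(\Delta(p,t)>0\), there is \(h\) with \(\Delta(p,t)\le h\le t\) and \(h^2\le t^2M(p,h)\). In particular, for \(0<t<1\),

\[
\Delta(p,t)\le t^2\max\Bigl\{1,\ \sup_{t^2<h\le t}\frac{M(p,h)}h\Bigr\}. \tag{4.2}
\]

**Proof:** Let \(u\) attain the maximum defining \(\Delta(p,t)\). There is a unit vector \(\nu\) with

\[
\langle\nu,y+Au-y'\rangle\ge\Delta(p,t)\quad\text{for all } y'\in K.
\]

Put \(h:=\langle\nu,Au\rangle\le t\). Taking \(y'=y\) shows \(h\ge\Delta(p,t)\). For \(y'\in K\) we have \(\langle\nu,y'-y\rangle\le h\) and \(\langle v,y'-y\rangle\le0\). Hence \(\psi_p(\nu)\le h\) by (4.1), and

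\[
h^2\le\langle A\nu,\nu\rangle\langle Au,u\rangle\le M(p,h)\,t^2.
\]

For (4.2), distinguish the cases \(h\le t^2\) and \(h>t^2\). qed

**Lemma 4.2** Let \(\mathcal N\subset\mathbb R^m\) be a null set containing the points where \(\Pi\) is not differentiable. For almost every \((b,c)\), each Kuhn–Tucker point \(x\) with multiplier \(v\) has the following properties.

(a) \(p:=g(x)+b+v\notin\mathcal N\).

(b) There is \(C\) with \(\operatorname{dist}(x',F_b)\le C\operatorname{dist}(g(x')+b,K)\) for all \(x'\) near \(x\).

(c) For every essential \(d\), the vector \(g'(x)d\) lies in the range of \(A=\Pi'(p)\).

**Proof:** The Kuhn–Tucker conditions say that \((b,c)\) is the value at \((x,p)\) of the locally Lipschitz map

\[
\Psi(x,p):=\bigl(\Pi(p)-g(x),\ \nabla f(x)+g'(x)^T(p-\Pi(p))\bigr)
\]

from \(\mathbb R^{n+m}\) to \(\mathbb R^{n+m}\). This map is differentiable whenever \(p\notin\mathcal N\). By the area formula [9, Chapter 3], it sends both \(\mathbb R^n\times\mathcal N\) and \(\{\det\Psi'=0\}\) to null sets. Take \((b,c)\) outside these images. Then (a) holds.

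The first component of \(\Psi'(x,p)\) is onto, so \(A\mathbb R^m+g'(x)\mathbb R^n=\mathbb R^m\). Every vector \(Au\) is tangent to \(K\) at \(y=g(x)+b\). Thus the tangent cone and the range of \(g'(x)\) have sum \(\mathbb R^m\). This is Robinson's condition, and it implies the error bound (b); see ROBINSON [14] or [5, Section 2.3].

For (c), take \(x_k\) as in (2.1) and put \(y_k:=g(x_k)+b\in K\). The function \(f_c+\langle v,g\rangle\) is \(C^2\) and stationary at \(x\). Together with (2.1) this gives

\[
-\langle v,y_k-y\rangle+\tfrac12|y_k-y|^2\le C't_k^2
\]

for some \(C'\). If \(Au=0\), then (4.1) yields

\[
o(t_k^2)=\psi_p(t_ku)\ge t_k\langle u,y_k-y\rangle-C't_k^2.
\]

So \(\langle u,g'(x)d\rangle\le C'\) for all \(u\) in the subspace \(\ker A\). Hence \(g'(x)d\in(\ker A)^\perp=A\mathbb R^m\). qed

**Proof of Theorem 2.1, first part:** Assume (i). By monotonicity, \(\sum_k1/\omega(2^{-k})<\infty\) and \(\omega(t)\to\infty\). By Proposition 3.2 the series

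\[
\sum_k\frac{M(p,4^{-k})}{4^{-k}\omega(2^{-k})}
\]

is locally integrable, so its terms tend to zero almost everywhere. For \(2^{-k-1}<t\le2^{-k}\), the quotient \(M(p,t^2)/(t^2\omega(t))\) is at most four times the \(k\)-th term. This proves (ii).

Since \(\omega(\sqrt h)\le\omega(t)\) for \(h>t^2\), (4.2) now gives (iii).

For (iv), apply Lemma 4.2 with the exceptional set of (iii). Write \(g'(x)d=Au\) and \(R:=\max\{1,|u|\}\). Then \(g(x+td)+b=y+tAu+O(t^2)\), whence

\[
\operatorname{dist}(x+td,F_b)\le C\Delta(p,Rt)+O(t^2)=o(t^2\omega(t)).
\]

For an arbitrary gauge, the last two arguments prove (ii) \(\Rightarrow\) (iii) \(\Rightarrow\) (iv) with \(O\) in place of \(o\). It remains to show that the \(O\)-version of (iv) implies (i). This is done in Section 6. qed

**Proof of Theorem 2.2:** Put \(h_j:=2^j\lambda t^2\). If \(\Delta(p,t)>\lambda t^2\), the number \(h\) of Lemma 4.1 lies in \((h_j/2,h_j]\) for some \(j\ge1\). Then \(M(p,h_j)\ge h_j^2/(4t^2)\). By (3.1), the points of \(\Omega\) satisfying this inequality have measure at most \(4C_m2^{-j}\lambda^{-1}\operatorname{vol}(\Omega+2\mathbb B)\). Sum over \(j\). qed

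For nondifferentiable convex objectives we obtain

**Corollary 4.3** Let \(H:\mathbb R^n\to\mathbb R\) be convex, put \(H_c:=H-\langle c,\cdot\rangle\), and let \(\omega\) be a gauge satisfying (i). For almost every \(c\), every minimizer \(x\) of \(H_c\) and every \(d\),

\[
\liminf_{t\downarrow0,\ d'\to d}\frac{H_c(x+td')-H_c(x)}{t^2}<\infty
\quad\Longrightarrow\quad H_c(x+td)-H_c(x)=o(t^2\omega(t)).
\]

**Proof:** Apply (iv) with \(K=\operatorname{epi}H\), \(g\) the identity and \(f\) the last coordinate. By Fubini's theorem we may fix \(b\), and the last component of the tilt at a value less than \(1\). These only translate the problem and rescale its objective.

For almost every \(c\), (iv) then applies to the Kuhn–Tucker point \((x,H(x))\) and the essential direction \((d,\langle c,d\rangle)\). As \(H\) is locally Lipschitz, the vertical distance to the epigraph is locally bounded by a multiple of the distance. qed

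Remark 1. No gauge is needed at \(p\) if \(\Pi(p+u)=\Pi(p)\) for all small \(u\in\ker A\). Indeed, \(\psi_p\) then vanishes at these \(u\). Split \(u\in\mathbb B\) as \(u_0+u_1\) with \(u_0\in\ker A\) and \(u_1\perp\ker A\). For a small fixed \(\varepsilon>0\) and some \(\delta>0\),

\[
\delta|u_1|^2\le\psi_p(\varepsilon u_1/2)\le\tfrac12\psi_p(\varepsilon u)+\tfrac12\psi_p(-\varepsilon u_0)\le\psi_p(u).
\]

So \(M(p,h)=O(h)\) and \(\Delta(p,t)=O(t^2)\).

For \(m\le2\), at almost every \(p\) either \(A=0\), or \(A\) is invertible, or \(\ker A\) is spanned by \(v\ne0\). In the last case \(\Pi\) is locally constant along \(\ker A\). Hence (1.1) holds in the setting of (iv) when \(m\le2\), and the dimension \(m=3\) in Theorem 2.3 (A) is the least possible.

Remark 2. Statement (iii) has no counterpart in \(\ell_2\). Let \(K\) be the nonnegative cone, and let \(p\) have nonzero coordinates, infinitely many of them positive. The Gâteaux derivative \(\Pi'(p)\) is the projection onto the positive coordinates. Moving by \(-t\) in one such coordinate \(p_i<t\) gives the distance \(t-p_i\). The supremum defining \(\Delta(p,t)\) therefore equals \(t\).

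## 5. A family of convex functions

The construction combines a lacunary sine series with the familiar sliding intervals which distinguish convergence in measure from convergence almost everywhere. The parameters are left free here and are chosen in Section 6.

Split the positive integers into consecutive finite blocks \(B_1,B_2,\dots\), each with at least two elements. To the block \(B_r\) belong

- an integer \(P_r\ge1\) and a number \(0<\rho_r<1/P_r\);
- a partition of \([0,1/P_r]\) into intervals \(I_k\), \(k\in B_r\), numbered from left to right.

The *nodes* of \(k\in B_r\) are the points congruent modulo \(1/P_r\) to an endpoint or the midpoint of \(I_k\). Let \(Z_r\) consist of the multiples of \(1/P_r\) and the nodes of all indices in earlier blocks.

To each index belong numbers \(\kappa_k\ge1\) and \(0<t_k\le1\). We put

\[
\theta_k:=\kappa_kt_k,\qquad a_k:=\kappa_kt_k^2.
\]

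Thus \(a_k\), \(\theta_k\) and \(\kappa_k\) bound the function \(a_k\sin(\xi/t_k)\) and its first two derivatives. For all \(r\) and \(k\in B_r\) we require

\[
\kappa_k|I_k|\le2^{-r},\qquad\sum_{l<\min B_r}\kappa_l\le\kappa_k/r, \tag{5.1}
\]
\[
t_{k+1}\le t_k,\qquad\theta_{k+1}\le\theta_k/4, \tag{5.2}
\]
\[
\theta_k\le\theta_{k-1}/(4r),\qquad P_ra_k\le a_{k-1}/4\qquad\text{if } k=\min B_r>1, \tag{5.3}
\]
\[
\operatorname{vol}\{s\in[0,1]:\operatorname{dist}(s,Z_r)\le\rho_r\}\le2^{2-r}. \tag{5.4}
\]

For \(k\in B_r\), let \(T_k\) be the function of period \(1/P_r\) which equals the distance to the endpoints of \(I_k\) on \(I_k\) and vanishes on the rest of \([0,1/P_r]\). Let \(V_k\ge0\) be the convex piecewise linear function with \(V_k(0)=V_k'(0+)=0\) whose slope jumps by \(3\) at each node of \(k\). Define

\[
G(\xi,s):=\sum_ka_k\bigl(T_k(s)\sin(\xi/t_k)+V_k(s)\bigr),
\]
\[
H(y_1,y_2):=y_1^2+\max_{s\in\mathbb R}\bigl(sy_2-G(y_1,s)\bigr). \tag{5.5}
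\]

**Lemma 5.1** One has \(|\partial_\xi^2G|\le1\). The maximum in (5.5) is attained at a unique \(s\). The function \(H\) is convex and \(C^1\), and \(\nabla H(y)=(2y_1-\partial_\xi G(y_1,s),\,s)\).

**Proof:** By (5.2) and (5.3) the numbers \(P_ra_k\), \(k\in B_r\), decrease geometrically. So the series for \(G\) converges locally uniformly, and its summands have summable local Lipschitz constants in \(s\).

At each \(s\), at most one \(T_k\) from each block is nonzero. By (5.1) and (5.2) we may differentiate twice in \(\xi\), with uniform convergence, and \(|\partial_\xi^2G|\le\sum_r2^{-r}=1\).

The slope of \(T_k\) jumps by \(1,-2,1\) at its nodes. Hence the \(k\)-th summand of \(G\) is piecewise linear in \(s\), and its slope jumps at each node by an amount between \(a_k\) and \(5a_k\). The nodes are dense and \(V_1\) grows quadratically. So \(G(\xi,\cdot)\) is strictly convex, and it is superlinear uniformly in \(\xi\). The maximizer is therefore unique and locally bounded.

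Each function \(y\mapsto y_1^2+sy_2-G(y_1,s)\) is convex, and its gradient is continuous in \((y,s)\). The rule for differentiating a maximum gives the remaining assertions. qed

Suppose \(s\) is not a node. In each block \(B_r\) there is exactly one index \(k_r\) with \(T_{k_r}(s)>0\). Put \(\sigma_r:=T_{k_r}'(s)=\pm1\). Then

\[
\gamma_s(\xi):=\partial_sG(\xi,s)=\text{const}+\sum_r\sigma_ra_{k_r}\sin(\xi/t_{k_r}) \tag{5.6}
\]

is a \(C^1\) function of \(\xi\) with bounded derivative. The maximizer in (5.5) equals \(s\) exactly when \(y_2=\gamma_s(y_1)\).

We call \((\xi,s)\) *typical* if

- \(\operatorname{dist}(s,Z_r)>\rho_r\) for all large \(r\) (so \(s\) is not a node), and
- for each sign \(\epsilon=\pm1\) there are infinitely many \(r\) with \(\epsilon\sigma_r\cos(\xi/t_{k_r})\ge\frac12\).

Almost every pair is typical. The first property follows from (5.4) and the Borel–Cantelli lemma. For the second, fix \(s\), \(\epsilon\) and \(r_0\). Since \(t_k\to0\), the \(\xi\) violating the inequality for all \(r\ge r_0\) occupy at most two thirds of every interval. By the density theorem they form a null set.

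**Proposition 5.2** Let \((\xi,s)\) be typical, \(y:=(\xi,\gamma_s(\xi))\) and \(0\ne d\in\mathbb R^2\). Put

\[
E(y'):=H(y')-H(y)-\langle\nabla H(y),y'-y\rangle.
\]

There are \(N\ge1\), an infinite set \(\mathcal R\) of block numbers and indices \(k=k(r)\in B_r\) with the following property. If \(y^r=y+Nt_kd+o(a_k)\) as \(r\to\infty\) in \(\mathcal R\), then

\[
E(y^r)\ge\rho_ra_k\quad\text{for all large } r\in\mathcal R.
\]

**Proof:** Put \(D(y'):=y_2'-\gamma_s(y_1')\). The convex function \(y'\mapsto y_1'^2+sy_2'-G(y_1',s)\) has the same value and gradient at \(y\) as \(H\). Inserting \(s+\rho\) in (5.5), we therefore get

\[
E(y')\ge\rho y_2'-G(y_1',s+\rho)+G(y_1',s)\ge\rho D(y')-|\rho|J. \tag{5.7}
\]

Here \(J\) is the sum of the jumps of \(\partial_sG(y_1',\cdot)\) between \(s\) and \(s+\rho\).

Take \(\rho=\pm\rho_r\) with \(r\) large. The interval between \(s\) and \(s+\rho\) misses \(Z_r\), so earlier blocks contribute nothing to \(J\). An index \(l\in B_r\) contributes at most \(15a_l\), and an index \(l\in B_j\) with \(j>r\) contributes at most \(15P_ja_l\). By (5.2) and (5.3) these bounds decrease by a factor of at least \(4\) from each index to the next. Hence \(J\le20a_{\min B_r}\).

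For \(\rho=+\rho_r\), the indices \(l<k_r\) of \(B_r\) contribute nothing either. Their intervals lie to the left of \(s\) in its period, and \([s,s+\rho_r]\) does not reach the next period. In this case \(J\le20a_{k_r}\).

By (5.7), we have \(E(y')\ge\rho_ra_k\) in each of the situations

\[
k=\min B_r,\ \ |D(y')|\ge21a_k;\qquad\qquad k=k_r,\ \ D(y')\ge21a_k. \tag{5.8}
\]

As \(D\) is Lipschitz, it suffices to verify one of them at \(y+Nt_kd\), with \(22\) in place of \(21\).

Suppose first that \(\beta:=d_2-d_1\gamma_s'(\xi)\ne0\). Take \(N=1\), all \(r\), and \(k=\min B_r\). Then \(|D(y+t_kd)|/a_k=(|\beta|+o(1))/\theta_k\to\infty\).

Suppose now that \(\beta=0\), so that \(d_1\ne0\). Take \(N:=\max\{1,50/|d_1|\}\) and \(k=k_r\). Let \(\mathcal R\) consist of those \(r\) with \(\operatorname{sign}(d_1)\,\sigma_r\cos(\xi/t_k)\ge\frac12\). With \(\eta:=Nt_kd_1\),

\[
D(y+Nt_kd)=\eta\gamma_s'(\xi)-\gamma_s(\xi+\eta)+\gamma_s(\xi).
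\]

We insert the series (5.6) and estimate its terms.

- The \(r\)-th term contributes at least \((N|d_1|/2-2)a_k\ge23a_k\).
- By (5.1), the earlier terms contribute at most \(\eta^2\kappa_k/(2r)=O(a_k/r)\) in absolute value.
- By (5.2) and (5.3), the later terms contribute at most \(2|\eta|\theta_k/r=O(a_k/r)\) in absolute value.

So \(D(y+Nt_kd)\ge22a_k\) for large \(r\in\mathcal R\). qed

## 6. Two examples

We first describe the Kuhn–Tucker points for any \(H\) from Section 5, and then make two choices of the parameters.

**Proof of Theorem 2.3:** Use the data (2.2) and the variable \(y=x+b\). Put \(\alpha:=1-c_3\in(0,2)\) and \(\tilde c_1:=c_1-6b_1\). Up to a constant, the objective is

\[
\alpha y_3-3y_1^2-\tilde c_1y_1-c_2y_2.
\]

The Kuhn–Tucker conditions are \(y_3=H(y_1,y_2)\) and \(\alpha\nabla H(y_1,y_2)=(6y_1+\tilde c_1,c_2)\). By Lemma 5.1, with \(\xi=y_1\), the second condition reads

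\[
c_2=\alpha s,\qquad\tilde c_1=\alpha\bigl(2\xi-\partial_\xi G(\xi,s)\bigr)-6\xi.
\]

The last expression has \(\xi\)-derivative between \(-6\) and \(3\alpha-6<0\). For each \(s\) it is thus a bi-Lipschitz bijection of \(\mathbb R\). By Fubini's theorem, almost every \((c_1,c_2)\) determines a unique typical pair \((\xi,s)\), and with it a unique Kuhn–Tucker point, where \((y_1,y_2)=(\xi,\gamma_s(\xi))\).

Along the feasible \(C^1\) curve \(\tau\mapsto(\tau,\gamma_s(\tau),H(\tau,\gamma_s(\tau)))\) the objective equals

\[
\alpha\bigl(\tau^2-G(\tau,s)\bigr)-3\tau^2-\tilde c_1\tau.
\]

This function is strictly concave and stationary at \(\tau=\xi\), so we have the required descent curve. The critical directions form the tangent plane to the graph of \(H\). In particular, a critical \(d\ne0\) has \((d_1,d_2)\ne0\).

*Case (A).* We may assume that \(\omega\) is unbounded; otherwise replace it by the larger gauge \(\omega(t)+\log(1/t)\), whose integral also diverges. We need sequences \(\tau_i\downarrow0\) and \(\lambda_i\) with

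\[
\lambda_i\ge\omega(\tau_i),\qquad\sum_i1/\lambda_i=\infty,\qquad\lambda_{i+1}\tau_{i+1}\le\lambda_i\tau_i/4. \tag{6.1}
\]

For \(j\ge1\) consider the integers \(l\ge1\) with \(2^{j-1}\le\omega(8^{-l})<2^j\). Discard the \(j\) smallest of them, or all of them if there are fewer. Attach to each remaining \(l\) the pair \((8^{-l},2^j)\), and list these pairs in the order of \(l\).

The sum in (6.1) diverges because \(\sum_l1/\omega(8^{-l})=\infty\) and \(\sum_jj2^{-j}<\infty\). From one remaining \(l\) to the next, \(l'\), the second entry grows by a factor of at most \(2^{l'-l}\). This gives the last inequality in (6.1).

The blocks are now chosen inductively. Take \(P_r=1\) and choose \(\rho_r\) satisfying (5.4). Put

\[
\Lambda_r:=r\max\Bigl\{1/\rho_r,\ \sum_{l<\min B_r}\kappa_l\Bigr\}.
\]

Let \((t_k,\kappa_k)\), \(k\in B_r\), be a run of consecutive pairs \((\tau_i,\Lambda_r\lambda_i)\). Start the run so late that (5.2) and (5.3) hold at its beginning. Make it so long that \(\sum_{k\in B_r}1/\kappa_k\ge2^r\), and take \(|I_k|\) proportional to \(1/\kappa_k\). Then (5.1)–(5.4) hold, and

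\[
\rho_ra_k\ge r\,t_k^2\,\omega(t_k)\quad\text{for } k\in B_r.
\]

Let \(d\ne0\) be critical. By Proposition 5.2, at the step sizes \(t=Nt_k\) the point \(y+td\) lies below the graph of \(H\) by at least

\[
r\,t_k^2\,\omega(t_k)\ge rN^{-2}t^2\omega(t).
\]

Since \(H\) is locally Lipschitz, (2.3) follows.

*Case (B).* Let \(B_r\) have \(8^r\) elements. First choose numbers \(\theta_k\le1\), \(k\in B_r\), satisfying the conditions on \(\theta\) in (5.2) and (5.3). For \(k=\min B_r>1\) require also \(4^{-r}\theta_k^2\le a_{k-1}/4\). Then put

\[
|I_k|=\frac{8^{-r}}{P_r},\qquad\kappa_k=4^rP_r,\qquad t_k=\frac{\theta_k}{\kappa_k},\qquad\rho_r=\frac{2^{-r}}{P_r}.
\]

The product \(P_ra_k=4^{-r}\theta_k^2\) does not depend on \(P_r\). We can therefore take \(P_r\) so large that (5.1)–(5.4) hold and \(e(rt_k)\le\theta_k/r\) for \(k\in B_r\). Now \(\rho_ra_k=2^rt_k^2\).

Let \(x(t)=x+td+O(te(t))\) be feasible, with \(d\ne0\). If \(d\) is not critical, then \(f_c'(x)d>0\) and (2.4) is clear. If \(d\) is critical, the remainder at \(t=Nt_k\) is \(o(t_k\theta_k)=o(a_k)\), so Proposition 5.2 applies. For every feasible \(x'=y'-b\) the Kuhn–Tucker conditions give

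\[
f_c(x')-f_c(x)\ge\alpha E(y_1',y_2')-3(y_1'-y_1)^2.
\]

Hence \(f_c(x(Nt_k))-f_c(x)\ge(\alpha2^r-O(1))\,t_k^2\) for large \(r\in\mathcal R\). This proves (2.4). qed

**Proof of Theorem 2.1, conclusion:** Suppose that (i) fails, and take the problem of Theorem 2.3 (A). The initial velocity of the descent curve is a nonzero essential direction. By (2.3), the \(O\)-version of (iv) fails on a set of parameters which is not null. qed

Remark 3. The constraint of case (A) can be written in the conic form of [3]. It says that \((x+b,1)\) belongs to the closed convex cone in \(\mathbb R^4\) generated by \(K\times\{1\}\), and this cone has interior points. By (2.3), \(Q_g(x,d)=\emptyset\) for every critical \(d\ne0\). For almost every \(c\) with \(|c_3|<1\), the main theorem of [3] thus yields only the first order condition at \(x\). That condition holds, although \(x\) is not optimal.

Remark 4. The factor \(1/\lambda\) in Theorem 2.2 cannot be replaced by \(\varepsilon(\lambda)/\lambda\) with \(\varepsilon(\lambda)\to0\), even for \(m=3\). Otherwise choose increasing integers \(\lambda_j\) with \(\varepsilon(\lambda_j)\le2^{-j}\), and a gauge for which \(\omega(2^{-k})\) takes each value \(\lambda_j\) exactly \(\lambda_j\) times. This gauge violates (i). Yet the Borel–Cantelli lemma would give the \(O\)-version of (iii), and hence of (iv), in \(\mathbb R^3\). This contradicts Theorem 2.3 (A).

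## 7. Summary of the results

All spaces are finite dimensional, \(K\) is closed and convex, and \(f,g\) are \(C^2\).

| Statement | Source | Remark |
|---|---|---|
| \(\operatorname{dist}(x+td,F_b)=o(t^2\omega(t))\) for almost every \((b,c)\), at Kuhn–Tucker points, in essential directions | Theorem 2.1 | True for all problems exactly when \(\int_0^1dt/(t\omega(t))<\infty\); for \(m\le2\) the order is \(O(t^2)\) |
| \(M(p,t^2)\) and \(\Delta(p,t)\) are \(o(t^2\omega(t))\) for almost every \(p\) | Theorem 2.1 | The same integral test |
| \(\Delta(p,t)>\lambda t^2\) on a subset of measure \(O(1/\lambda)\) of a given ball | Theorem 2.2 | Uniform in \(K\) and \(t\); the order is sharp for \(m=3\) |
| Non-optimal Kuhn–Tucker points with \(Q_g(x,d)=\emptyset\) for all critical \(d\ne0\) | Theorem 2.3 (A) | Occur for a set of parameters of positive measure |
| Non-optimal Kuhn–Tucker points without a descent curve \(x+td+O(te(t))\), \(d\ne0\) | Theorem 2.3 (B) | The problem depends on \(e\); a \(C^1\) descent curve exists |
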